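\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{la}[thm]{Lemma}

\renewcommand{\phi}{\varphi}
\newcommand{\K}{\mathbb{K}}

\title{Information Rates of Access Structures Are Dense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The information rate of an access structure measures how large a secret can be, relative to the largest share, in a perfect secret sharing scheme. Mart\'i-Farr\'e and Padr\'o found a gap in the upper bound on this rate that comes from Shannon's inequalities: the bound is $1$ for matroid-related structures and at most $\frac23$ for all others. The minor-minimal non-matroid-related structures have the rates $\frac23,\frac35,\frac47,\dots$, by results of Stinson and Metcalf-Burton. In this paper we show that the information rates themselves have no gaps. The rates of matroid-related structures are dense in $[0,1]$, and those of the other structures are dense in $[0,\frac23]$. We also show that the gap of Mart\'i-Farr\'e and Padr\'o is the only gap in the values of the Shannon bound, and that every rational number in $(0,\frac12]$ is an information rate.
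\end{abstract}

\maketitle

\section{Background and Motivation}

We work in the setting of \cite{Csirmaz,MF,MB}. An {\it access structure} $\Gamma$ on a finite set $P$ of participants is a family of subsets of $P$ that is closed under taking supersets, contains $P$, and does not contain $\emptyset$. Its members are the {\it qualified} sets. We allow participants who lie in no minimal qualified set; deleting them affects none of our statements.

A {\it (perfect) secret sharing scheme} $\Sigma$ for $\Gamma$ consists of jointly distributed random variables with finite ranges: a secret $S$ with $H(S)>0$, and a share for each participant. Identifying a set $A\subseteq P$ with its tuple of shares, we require that
\begin{itemize}
\item $H(S|A)=0$ whenever $A\in\Gamma$, and
\item $H(S|A)=H(S)$ whenever $A\notin\Gamma$.
\end{itemize}
The {\it information rates} of the scheme and of the structure are
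\begin{equation*}
\rho(\Sigma)=\frac{H(S)}{\max_{x\in P}H(x)},\qquad \rho(\Gamma)=\sup_\Sigma\rho(\Sigma).
\end{equation*}
One always has $0<\rho(\Gamma)\le1$.

A {\it polymatroid} is a monotone submodular set function that vanishes on $\emptyset$. The normalized entropy $h=H/H(S)$ of a scheme is a polymatroid on $P\cup\{S\}$, and $h(A\cup\{S\})-h(A)$ is $0$ for qualified $A$ and $1$ for unqualified $A$. Let $\kappa(\Gamma)$ be the minimum of $\max_{x\in P}h(x)$ over all polymatroids with this property. Then $1/\kappa(\Gamma)$ is the best upper bound on $\rho(\Gamma)$ that Shannon's inequalities can give.

The {\it port} of a matroid at an element $p_0$ is the family of sets of other elements that span $p_0$. An access structure is {\it matroid-related} if it is a port. It then has $\kappa=1$, and it has rate $1$ if the matroid is representable over a finite field \cite{Brickell}. A {\it minor} of $\Gamma$ is an access structure of the form $\{A\subseteq P' : A\cup Z\in\Gamma\}$, where $P'$ and $Z$ are disjoint subsets of $P$. A minor of a port is a port of a minor of the matroid.

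Seymour \cite{Seymour} listed the minor-minimal structures that are not matroid-related. From this list Mart\'i-Farr\'e and Padr\'o \cite{MF} deduced that every structure that is not matroid-related has $\kappa\ge\frac32$. Thus $\kappa$ takes no value strictly between $1$ and $\frac32$. Metcalf-Burton \cite{MB}, completing earlier work of Stinson, found the rate of every structure on the list. In particular the structure $\Gamma_n$ on a king and $n$ pawns, which is on the list for $n\ge3$, has rate $\frac{n-1}{2n-3}$.

Exact rates have since been found for trees \cite{CT}, for several bipartite families \cite{FMPV,CMP}, and for certain one-element extensions of ports \cite{HC}. In all of these families, the rates above $\frac12$ belong to the same sequence $1,\frac23,\frac35,\frac47,\dots$. Other values do occur, because the ports of the V\'amos matroid have rates strictly between $\frac23$ and $1$ \cite{MF,BLP}. Such rates are hard to locate, since any nontrivial upper bound for a port needs non-Shannon inequalities. The strongest published upper bound for a port that we know of is $\frac{45}{52}$, due to Bamiloshin and Farr\`as \cite{BF}.

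These results leave open which intervals contain information rates at all. For example, there might be a gap just below $1$, or a second gap between $\frac35$ and $\frac23$. In this paper we answer the question, both for $\rho$ and for $\kappa$. The rate has no gaps, even among matroid-related structures, and $\kappa$ has only the one gap already known.

\section{Results}

Our main theorem is the following.

\begin{thm}\label{main}
Let $0\le\alpha<\beta\le1$ and let $m$ be a positive integer. There is a matroid-related access structure $\Gamma$ with
\begin{equation*}\alpha<\rho(\Gamma)<\beta\end{equation*}
such that every minor of $\Gamma$ on at most $m$ participants has rate $1$. If $\beta\le\frac23$, there is also an access structure with rate in $(\alpha,\beta)$ that is not matroid-related.
\end{thm}

So the closure of the set of rates is $[0,1]$ for matroid-related structures and $[0,\frac23]$ for the others. It also follows that for each $\beta\in(0,1]$ there are infinitely many matroid-related structures that are minor-minimal subject to having rate less than $\beta$. We add two results with shorter proofs.

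\begin{thm}\label{kappa}
The closure of the set of values of $\kappa$ is $\{1\}\cup[\frac32,\infty)$.
\end{thm}

\begin{thm}\label{rational}
For every rational $\sigma\ge2$ there is an access structure $\Gamma$ with $\kappa(\Gamma)=\sigma$ and $\rho(\Gamma)=1/\sigma$.
\end{thm}

Theorem \ref{main} is an existence result. We do not determine the exact rates of the structures it provides, and we do not know whether every rational number in $(\frac12,1)$ is a rate.

The proof of Theorem \ref{main} combines an upper and a lower bound. We assemble a large matroid from many copies of one non-representable matroid $N$, and show that it has a port of very small rate. We then show that any one copy of $N$ can be replaced by a representable matroid in such a way that the rate increases only slightly, if at all. When every copy has been replaced the rate is $1$, so along the way it must have entered $(\alpha,\beta)$.

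\medskip

We write $AB$ for $A\cup B$. For a polymatroid $f$ we put
\begin{equation*}f(A|B)=f(AB)-f(B),\qquad I_f(A;B|Z)=f(A|Z)-f(A|BZ).\end{equation*}
We drop the subscript when $f$ is entropy, which is normalized by $H(S)$ whenever a secret is present. If $X$ and $R$ are linearly ordered sets, two uses of the chain rule give
\begin{equation}\label{chain}
I_f(X;R|Z)=\sum_{x\in X}\sum_{y\in R}I_f(x;y\,|\,X_{<x}R_{<y}Z),
\end{equation}
and every term is non-negative.

Let $\K$ be the algebraic closure of $\mathbb{F}_2$. We call an integer polymatroid {\it linear} if it is the rank function of a family of subspaces of a vector space over $\K$. A linear matroid is representable over a finite field.

Let $f$ be an integer polymatroid on $E$, and let $(L_p)_{p\in\Pi}$ be a finite family of subsets of $E$. To {\it place each $p$ freely on $L_p$} is to extend $f$ to $E\cup\Pi$ by
\begin{equation}\label{free}
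f(AB)=\min_{B'\subseteq B}\Bigl(f\bigl(A\cup\textstyle\bigcup_{p\in B'}L_p\bigr)+|B\setminus B'|\Bigr)\qquad(A\subseteq E,\ B\subseteq\Pi).
\end{equation}
This is the standard iterated principal extension; see \cite{Lovasz} or \cite[Section 2]{CMP}. The result is an integer polymatroid in which the new elements have rank at most $1$. It is linear if $f$ is, since we may represent $p$ by a generic vector in the span of $L_p$.

Given polymatroids on a common ground set, we say that $f$ is {\it approximated} by $(f_j)_{j\in J}$ if $f\le f_j$ for all $j$, and for each set $A$ there is at most one $j$ with $f_j(A)\ne f(A)$.

\begin{la}\label{ops}
Suppose that $f$ is approximated by $(f_j)_{j\in J}$, all of them integer polymatroids. This remains true if we restrict all of them to the same subset, take their direct sums with the same integer polymatroid, or place new points freely on the same sets.
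\end{la}

\begin{proof}
The first two cases are immediate. In the third, the inequality $f\le f_j$ passes through the minimum in (\ref{free}). Fix a set $B'$ attaining that minimum for $f$. Then $f_j(AB)=f(AB)$ for every $j$ such that $f_j$ and $f$ agree on $A\cup\bigcup_{p\in B'}L_p$.
\end{proof}

Fix an integer $q\ge5$, and put $t=q+2$ and $J=\{2,\dots,t-1\}$, so that $|J|=q$. The matroid $N$ below is a relative of the V\'amos matroid and of the Kinser matroids of \cite{Kinser,MNW}.

\begin{la}\label{gadget}
There is a matroid $N$, with rank function $r_N$, that is approximated by linear matroids $(N_j)_{j\in J}$ and has the following properties. Its ground set is a disjoint union $X\cup R$, where $X$ is an independent set of size $5$ spanned by $R$. There are a partition $X=A\cup B$ and subsets $O,V_0,\dots,V_{t+1}$ of $R$, with $O\subseteq V_i$ for all $i$, such that
\begin{gather*}
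r_N(A|O)=2,\qquad r_N(B|O)=3,\qquad r_N(AB|O)=4,\\
r_N(A|V_0)=1,\qquad r_N(B|V_0)=2,\qquad r_N(AB|V_0)=3,\\
r_N(A|V_{i+1})=r_N(A|V_iV_{i+1})=1\quad(0\le i\le t),\qquad r_N(B|V_{t+1})=3.
\end{gather*}
\end{la}

\begin{proof}
Let $U$ be a vector space over $\K$ with basis $x_1,\dots,x_5,e_1,\dots,e_4$. Fix $\lambda\in\K\setminus\{0,1\}$ and put
\begin{gather*}
o=x_1+\dots+x_5,\qquad w=x_1+x_2,\qquad w'=x_1+\lambda x_2,\\
U_0=\langle o,w,e_1,e_2\rangle,\qquad U_{t+1}=\langle o,w',e_3,e_4\rangle.
\end{gather*}
Given $j\in J$, choose linear functionals $\phi_0,\dots,\phi_t$ on $U$ such that
\begin{itemize}
\item $\phi_0$ vanishes on $U_0$, and $\phi_t$ vanishes on $U_{t+1}$;
\item $\phi_i$ vanishes on $\langle o,w\rangle$ for $0<i<j$, and on $\langle o,w'\rangle$ for $j\le i<t$.
\end{itemize}
We choose them generically, so that each of the finitely many restrictions considered below has the largest rank that these conditions permit. In particular, no $\phi_i$ vanishes on both $x_1$ and $x_2$.

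On $U\oplus\K^{\{0,\dots,t\}}$ define the linearly independent functionals $\eta_i(u,z)=\phi_i(u)+z_i$. For $1\le i\le t$ let $U_i=\ker\eta_{i-1}\cap\ker\eta_i$. Let $f_j$ be the rank function of the family $x_1,\dots,x_5,o,U_0,\dots,U_{t+1}$.

We determine how $f_j(Z)$ depends on $j$. Let $\Lambda$ be the set of $i\in\{1,\dots,t\}$ with $U_i\in Z$. Let $D\subseteq U$ be the span of $o$ and the remaining members of $Z$, and let $d=\dim D-1$. Put $D^*=\langle o,x_1,x_2\rangle$. If $d\le2$, then $D$ is spanned by $o$ and at most two of the $x_i$. Hence
\begin{equation}\label{key}
\text{if $d\le2$ and $D$ contains $w$ or $w'$, then $D=D^*$.}
\end{equation}
There are five cases.
\begin{itemize}
\item If $\Lambda=\emptyset$, then $f_j(Z)$ is computed in $U$ and does not depend on $j$.
\item If $\Lambda$ contains two indices differing by at least $2$, then $Z$ spans the whole space.
\item If $\Lambda=\{i,i+1\}$, then $U_i+U_{i+1}=\ker\eta_i$. So $f_j(Z)$ is the dimension of a hyperplane plus the rank of $\phi_i$ on $D$. By (\ref{key}) this rank is $\min(1,d)$ for every $j$.
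\item If $\Lambda=\{i\}$, then $f_j(Z)$ is $\dim U_i$ plus the rank of the pair $(\phi_{i-1},\phi_i)$ on $D$. For $i=1$ and $i=t$, the conditions on this pair do not depend on $j$, so neither does its rank.
\item It remains to consider $\Lambda=\{i\}$ with $i\in J$. If $D\ne D^*$, then by (\ref{key}) the space $D/\langle o\rangle$ has a subspace of dimension $\min(2,d)$ containing neither $w$ nor $w'$. The two functionals are unconstrained there, so the rank of the pair is $\min(2,d)$ for every $j$. If $D=D^*=\langle o,w,w'\rangle$, the rank is $1$ for $j\ne i$, when both functionals kill the same one of $w,w'$, and it is $2$ for $j=i$.
\end{itemize}

Let $f=\min_jf_j$. We have shown that on each set at most one $f_j$ differs from $f$. Each polymatroid axiom involves at most four sets and $q\ge5$, so $f$ is an integer polymatroid. It is approximated by the $f_j$.

Place $f(U_i)$ points freely on $\{U_i\}$ for each $i$, and then delete the elements $U_i$. This turns $f$ into a matroid $N$ and each $f_j$ into a linear matroid $N_j$. By Lemma \ref{ops}, $N$ is approximated by the $N_j$. Let $A=\{x_1,x_2\}$, $B=\{x_3,x_4,x_5\}$ and $O=\{o\}$. Let $V_i$ consist of $o$ and the points placed on $U_i$, and let $R=\bigcup_iV_i$. By (\ref{free}), ranks are unchanged when $U_i$ is replaced by $V_i$.

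Clearly $X=AB$ is independent and spanned by $R$. The stated ranks that involve none of $V_1,\dots,V_t$ are read off in $U$. For $1\le i\le t$, computing with any $j\ne i$ gives $r_N(A|V_i)=1$. Finally, for $0\le i\le t$, the space $U_i+U_{i+1}$ lies in $\ker\eta_i$, which does not contain $A$. Therefore $1\le r_N(A|V_iV_{i+1})\le r_N(A|V_{i+1})=1$.
\end{proof}

The next inequality detects the non-representability of $N$. It is a variant of Kinser's rank inequality \cite{Kinser}, with extra terms that make it valid for entropy. The proof uses the copy method of Zhang and Yeung \cite{ZY}, in the manner of \cite{MMRV}.

\begin{la}\label{ineq}
All random variables $A,B,V_0,\dots,V_{t+1}$ with finite ranges satisfy
\begin{multline*}
I(AB;V_0)\le I(A;B|V_0)+\sum_{i=0}^{t}I(A;V_i|V_{i+1})+I(B;V_{t+1})\\
+(t+2)\,I(B;V_0|A)+2\,I(A;V_0|B).
\end{multline*}
The same holds when every term is conditioned on a further variable.
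\end{la}

\begin{proof}
Let $\Omega$ be the tuple of all the variables. Adjoin a variable $V'$ such that $(A,B,V')$ is distributed like $(A,B,V_0)$ and $V'$ is independent of $\Omega$ given $AB$. For a subtuple $Y$ of $\Omega$ put $\delta(Y)=H(V'|Y)-H(V'|\Omega)$. This is non-negative and does not increase as $Y$ grows. Hence
\begin{align*}
I(Y_1;Y_2|Y_3)&\ge I(Y_1;Y_2|Y_3)-I(Y_1;Y_2|Y_3V')\\
&=\delta(Y_3)-\delta(Y_1Y_3)-\delta(Y_2Y_3)+\delta(Y_1Y_2Y_3)\\
&\ge\delta(Y_3)-\delta(Y_1)-\delta(Y_2).
\end{align*}
Add these inequalities for the triples $(A,B,V_0)$, $(A,V_i,V_{i+1})$ with $0\le i\le t$, and $(B,V_{t+1},\emptyset)$. The right-hand sides sum to $\delta(\emptyset)-(t+2)\delta(A)-2\delta(B)$. By the choice of $V'$ we have $\delta(\emptyset)=I(AB;V_0)$, $\delta(A)=I(B;V_0|A)$ and $\delta(B)=I(A;V_0|B)$. This proves the inequality. The conditional form follows by averaging over the values of the further variable.
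\end{proof}

We now amplify the defect of $N$. Recursive amplification of a small gap was used for index coding by Blasiak, Kleinberg and Lubetzky \cite{BKL}. The recursion here is a different one, designed to follow the terms of (\ref{chain}).

A {\it cell} is a quadruple $c=(x,y,T,F)$ with $x\in X$, $y\in R$, $T\subseteq X\setminus\{x\}$, $F\subseteq R\setminus\{y\}$ and $I_{r_N}(x;y|TF)=1$. The last condition says that
\begin{equation}\label{parallel}
r_N(x|TF)=r_N(y|TF)=r_N(xy|TF)=1.
\end{equation}
Order $X$ and $R$ in any way. Since $X$ is independent and spanned by $R$, the terms of (\ref{chain}) for $f=r_N$, $Z=\emptyset$ and a fixed $x$ sum to $1$. So for each $x$ there is exactly one $y$ such that $(x,y,X_{<x},R_{<y})$ is a cell. We call these the {\it five cells of the ordering}.

Fix a real number $C\ge1$ and an integer $n_0\ge2C$, and put $n_k=5^kn_0$. We define matroids $M_k$ on disjoint unions $X_k\cup R_k$ with $|X_k|=n_k$. The matroid $M_0$ is uniform of rank $n_0$, with $|R_0|=n_0+1$.

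To define $M_{k+1}$, write $n=n_k$. Take the direct sum of $n$ copies of $N$ and, for each cell $c$, one copy $M^c$ of $M_k$. Let $z^\ell$ denote the element $z$ in the $\ell$th copy of $N$. In $M^c$, let $\{e^c_1,\dots,e^c_n\}$ and $R^c$ be the copies of $X_k$ and $R_k$. For every cell $c=(x,y,T,F)$ and every $\ell\le n$, place a point $p^c_\ell$ freely on $\{y^\ell,e^c_\ell\}$. The result is $M_{k+1}$. Put $\Pi_c=\{p^c_1,\dots,p^c_n\}$.

We divide the ground set of $M_{k+1}$ into blocks indexed by the elements of $N$. For $x\in X$, the block $E_x$ consists of the $n$ copies of $x$. For $y\in R$, the block $E_y$ consists of the $n$ copies of $y$, together with $\Pi_c$ and the ground set of $M^c$ for every cell $c$ whose second entry is $y$. Write $E_Z=\bigcup_{z\in Z}E_z$, and set $X_{k+1}=E_X$ and $R_{k+1}=E_R$.

\begin{la}\label{minor}
Let $c=(x,y,T,F)$ be a cell. Contracting $E_{TF}\cup\Pi_c$ in $M_{k+1}$ and restricting to $E_x\cup R^c$ gives a copy of $M_k$, with $E_x$ in the role of $X_k$ and $R^c$ in the role of $R_k$.
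\end{la}

\begin{proof}
Let $r$ and $r^c$ be the rank functions of $M_{k+1}$ and $M^c$. For $L\subseteq\{1,\dots,n\}$ write $x^L=\{x^\ell:\ell\in L\}$ and $e_L=\{e^c_\ell:\ell\in L\}$. The freely placed points in $E_F$ are spanned by the other elements of $E_F$, so we may ignore them. For $Z\subseteq R^c$, equations (\ref{free}) and (\ref{parallel}) give
\begin{equation*}
r(E_{TF}\,\Pi_c\,x^LZ)=r(E_{TF})+\min_{L'}\bigl(|L\cup L'|+r^c(Ze_{L'})+n-|L'|\bigr).
\end{equation*}
Since $|L\setminus L'|+r^c(Ze_{L'})\ge r^c(Ze_L)$, the minimum is attained at $L'=L$, and it equals $n+r^c(Ze_L)$. Subtracting the case $L=Z=\emptyset$ leaves $r(x^LZ\,|\,E_{TF}\Pi_c)=r^c(Ze_L)$.
\end{proof}

Let $M$ be a matroid on $E$ with rank function $r$. A {\it system} for $M$ consists of jointly distributed finite random variables $S$, $W$, and $\xi_e,\zeta_e$ for $e\in E$, with $H(S)>0$, such that $h=H/H(S)$ satisfies
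\begin{equation*}
h(\xi_e)\le C,\qquad h(\zeta_e)\le C,\qquad h(S\,|\,W\xi_Z\zeta_e)=r(e|Z)
\end{equation*}
for all $e\in E$ and $Z\subseteq E$. Here $\xi_Z=(\xi_e)_{e\in Z}$. A system for $M$ gives a system for each minor of $M$: we adjoin to $W$ the variables $\xi_e$ of the contracted elements.

Systems come from secret sharing schemes, as follows. Form $M^+$ from $M$ by adding a coloop $p_0$ and then placing a point $z_e$ freely on $\{e,p_0\}$ for each $e\in E$. By (\ref{free}), for $Z\subseteq E$ the set $Zz_e$ has rank $r(Z)+1$, and $Zz_ep_0$ has rank $r(Ze)+1$. So $Zz_e$ spans $p_0$ exactly when $Z$ spans $e$. Let $\Gamma[M]$ be the port of $M^+$ at $p_0$. Any scheme for $\Gamma[M]$ of rate at least $1/C$ is a system for $M$, where $W$ is constant and $\xi_e,\zeta_e$ are the shares of $e,z_e$.

To a system for $M_k$ we attach the two numbers
\begin{equation*}
u=\frac{I(\xi_{X_k};\xi_{R_k}|W)}{n_k},\qquad v=\frac{h(\xi_{X_k}|W)}{n_k},
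\end{equation*}
which satisfy $0\le u\le v\le C$.

Consider a system for $M_{k+1}$ with numbers $u,v$, and write $Y_Z=\xi_{E_Z}$ for $Z\subseteq X\cup R$. By Lemma \ref{minor}, each cell $c=(x,y,T,F)$ yields a system for $M_k$ in which $W$ is replaced by $WY_{TF}\xi_{\Pi_c}$. Let $u_c,v_c$ be its numbers. Both $\Pi_c$ and $R^c$ lie in $E_y$, so
\begin{equation}\label{cell}
n_ku_c\le I(Y_x;Y_y\,|\,WY_{TF}),\qquad n_kv_c\le h(Y_x\,|\,WY_T).
\end{equation}
Summing over the five cells of any ordering, and using (\ref{chain}) and the chain rule for $h(Y_X|W)$, we get
\begin{equation}\label{average}
\frac15\sum_cu_c\le u,\qquad\frac15\sum_cv_c\le v.
\end{equation}

\begin{la}\label{half}
Every system for any $M_k$ has $u\ge\frac12$.
\end{la}

\begin{proof}
By (\ref{average}) and induction, it is enough to treat $k=0$. Write $n=n_0$, $X_0=\{a_1,\dots,a_n\}$ and $R_0=\{b_1,\dots,b_n,s\}$. For $1\le i\le n$ let $Z_i=\{a_1,\dots,a_{i-1},b_1,\dots,b_{n-i}\}$. The set $Z_i$ does not span $s$, while $Z_ia_i$ and $Z_ib_{n-i+1}$ do. So given $W\zeta_s\xi_{Z_i}$, the secret has normalized entropy $1$ and is determined by each of $\xi_{a_i}$ and $\xi_{b_{n-i+1}}$. Hence
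\begin{equation*}I(\xi_{a_i};\xi_{b_{n-i+1}}\,|\,W\zeta_s\xi_{Z_i})\ge1.\end{equation*}
These are $n$ different terms in the expansion (\ref{chain}) of $I(\xi_{X_0};\xi_{R_0}|W\zeta_s)$. Therefore
\begin{equation*}
I(\xi_{X_0};\xi_{R_0}|W)\ge I(\xi_{X_0};\xi_{R_0}|W\zeta_s)-h(\zeta_s)\ge n-C\ge\frac n2.\qedhere
\end{equation*}
\end{proof}

\begin{thm}\label{upperbound}
For every $q\ge5$, $C\ge1$ and $n_0\ge 2C$, there is a $k$ such that
\begin{equation*}\rho(\Gamma[M_k])\le\frac1C.\end{equation*}
\end{thm}

\begin{proof}
Suppose not. Then every $M_k$ has a system. Let $\Phi_k$ be the infimum of $u+\sqrt v$ over all systems for $M_k$. By (\ref{average}) and the concavity of the square root, $\Phi_k\le\Phi_{k+1}$. Also $\Phi_k\le C+\sqrt C$, so $\Phi_k$ has a limit $\Phi$.

For each $k\ge1$ choose a system for $M_{k+1}$ with $u+\sqrt v\le\Phi_{k+1}+1/k$. For $T\subseteq X$ and $F\subseteq R$ put
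\begin{equation*}g(T,F)=\frac{h(Y_T\,|\,WY_F)}{n_k}.\end{equation*}
The numbers $u$, $v$, $u_c$, $v_c$ and $g(T,F)$ lie in $[0,5C]$, and they are indexed by a finite set that does not depend on $k$. Pass to a subsequence along which they all converge, and from now on use these symbols for the limits. Then
\begin{equation*}u+\sqrt v=\Phi\le u_c+\sqrt{v_c}\qquad\text{for every cell $c$,}\end{equation*}
and $u\ge\frac12$ by Lemma \ref{half}.

Order $X$ and $R$ in any way. Summing over the five cells of the ordering and using (\ref{average}), we find
\begin{equation*}
\Phi\le\frac15\sum_c\bigl(u_c+\sqrt{v_c}\bigr)\le\frac15\sum_cu_c+\Bigl(\frac15\sum_cv_c\Bigr)^{1/2}\le u+\sqrt v=\Phi.
\end{equation*}
Equality holds throughout. The square root is strictly concave, so all five cells have $v_c=v$, and hence also $u_c=u$.

Now divide the two chain rule expansions by $n_k$ and take limits. The five terms for $h(Y_X|W)$ sum to $5v$, and by (\ref{cell}) each is at least $v$. So each equals $v$. The terms of (\ref{chain}) for $I(Y_X;Y_R|W)$ are non-negative and sum to $5u$, and by (\ref{cell}) the five that belong to cells are at least $u$. So those five equal $u$ and the rest vanish. In other words, each term is $u$ times the corresponding term for $r_N$.

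Any $T\subseteq X$ and $F\subseteq R$ are initial segments for some ordering. Adding the terms that they index gives $g(T,\emptyset)=v|T|$ and $g(T,\emptyset)-g(T,F)=u\,I_{r_N}(T;F)$. Since $X$ is independent,
\begin{equation}\label{limit}
g(T,F)=(v-u)|T|+u\,r_N(T|F).
\end{equation}

Apply Lemma \ref{ineq} to $Y_A,Y_B,Y_{V_0},\dots,Y_{V_{t+1}}$, conditioned on $WY_O$. Divide by $n_k$ and take the limit. By (\ref{limit}) and Lemma \ref{gadget}, the left side tends to $g(AB,O)-g(AB,V_0)=u$. The five kinds of terms on the right tend, in order, to
\begin{align*}
g(A,V_0)+g(B,V_0)-g(AB,V_0)&=0,\\
g(A,V_{i+1})-g(A,V_iV_{i+1})&=0,\\
g(B,O)-g(B,V_{t+1})&=0,\\
u-\bigl(g(A,O)-g(A,V_0)\bigr)&=0,\\
u-\bigl(g(B,O)-g(B,V_0)\bigr)&=0.
\end{align*}
Thus $u\le0$, which contradicts $u\ge\frac12$.
\end{proof}

We turn to the lower bound. We will combine schemes whose secrets may have unrelated distributions, so we first bring them to a common form.

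\begin{la}\label{uniform}
Let $0<\gamma<\rho(\Gamma)$. For every sufficiently large prime $p$, there is a scheme for $\Gamma$ of rate at least $\gamma$ whose secret is uniform on $\mathbb{Z}_p$.
\end{la}

\begin{proof}
Take a scheme of rate greater than $\gamma$, and let $\pi$ be the distribution of its secret, restricted to its support. Regard the scheme as a randomized map from values of the secret to shares. A qualified set can decode every value, and the distribution of the shares of an unqualified set is the same for every value. These properties do not involve $\pi$.

Choose distributions $\pi_n\to\pi$ on the same set, with probabilities in $\frac1n\mathbb{Z}$. Let $T_n$ be the set of strings of length $n$ with letter frequencies $\pi_n$. By Stirling's formula, $\log|T_n|=n(H(S)+o(1))$. Given $p$, let $n$ be least with $|T_n|\ge p$. Then $\log p=n(H(S)+o(1))$ as $p\to\infty$.

Encode a uniform element of $\mathbb{Z}_p$ injectively as a string in $T_n$, and apply the randomized map independently to each letter. This is a scheme for $\Gamma$. The distributions of the $n$ letters average to $\pi_n$. By subadditivity and concavity of entropy, the new share of $x$ has entropy at most $n$ times that of the old share under the input distribution $\pi_n$. This bound is $n(H(x)+o(1))$, so the rate exceeds $\gamma$ for large $p$.
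\end{proof}

The next result is a form of the decomposition method of Stinson \cite{Stinson}, as extended by van Dijk, Kevenaar, Schrijen and Tuyls \cite{DKST}. We give the proof because we need it for arbitrary schemes.

\begin{thm}\label{lowerbound}
Let $q\ge5$, and let $\Gamma,\Delta_1,\dots,\Delta_q$ be access structures on $P$. Suppose that for each $Z\subseteq P$, at most two of the $\Delta_j$ disagree with $\Gamma$ on whether $Z$ is qualified. Then
\begin{equation*}\rho(\Gamma)\ge\Bigl(1-\frac4q\Bigr)\min_j\rho(\Delta_j).\end{equation*}
\end{thm}

\begin{proof}
Let $0<\gamma<\min_j\rho(\Delta_j)$. Choose a prime $p>2q$ large enough for Lemma \ref{uniform} to apply to every $\Delta_j$. Let $\psi$ be a uniformly random polynomial over $\mathbb{Z}_p$ of degree less than $q-2$. The secret is $(\psi(q+1),\dots,\psi(2q-4))$. For $1\le j\le q$, share $\psi(j)$ by the scheme for $\Delta_j$, with independent randomness.

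A set in $\Gamma$ learns at least $q-2$ values of $\psi$, and hence the secret. For a set not in $\Gamma$, the distribution of its shares given $\psi$ depends on at most two of $\psi(1),\dots,\psi(q)$. Any $q-2$ values of $\psi$ are independent and uniform, so these shares are independent of the secret.

The secret has entropy $(q-4)\log p$, and each share has entropy at most $q(\log p)/\gamma$. Letting $\gamma$ tend to $\min_j\rho(\Delta_j)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We may assume that $\alpha>0$. Choose $q>2^{m+1}$ so large that $\alpha/(1-4/q)<\beta$. Let $C=1/\alpha$, and take $k$ from Theorem \ref{upperbound}.

The matroid $M_k$ is built by direct sums and free placements from uniform matroids and some number $G$ of copies of $N$. Write $N_0=N$. For $\omega\in(\{0\}\cup J)^G$, let $M_\omega$ be built by the same operations on the same sets, but with $N_{\omega_i}$ in place of the $i$th copy of $N$. Put $\Gamma_\omega=\Gamma[M_\omega]$. These are matroid-related structures on a common set of participants. If all entries of $\omega$ are $0$, then $\rho(\Gamma_\omega)\le\alpha$. If no entry is $0$, then $M_\omega^+$ is linear and $\rho(\Gamma_\omega)=1$.

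Suppose that $\omega_i=0$, and let $\omega^j$ be obtained by changing this entry to $j$. By Lemmas \ref{ops} and \ref{gadget}, $M_\omega^+$ is approximated by $(M_{\omega^j}^+)_{j\in J}$. Whether $Z$ is qualified depends only on the ranks of $Z$ and $Zp_0$. So on each $Z$, at most two of the $\Gamma_{\omega^j}$ disagree with $\Gamma_\omega$. By Theorem \ref{lowerbound}, some $j\in J$ satisfies
\begin{equation*}\rho(\Gamma_{\omega^j})\le\frac{\rho(\Gamma_\omega)}{1-4/q}.\end{equation*}

Start with $\omega=(0,\dots,0)$, and change the entries one at a time, always choosing such a $j$. The rate starts at or below $\alpha$ and ends at $1$. Let $\Gamma$ be the first structure in this sequence whose rate exceeds $\alpha$. Then
\begin{equation*}\alpha<\rho(\Gamma)\le\frac{\alpha}{1-4/q}<\beta.\end{equation*}

A minor of $\Gamma$ on at most $m$ participants is determined by the status in $\Gamma$ of at most $2^m$ sets. Since $q>2^{m+1}$, we can change the remaining zero entries, one at a time, without changing the status of any of these sets. The minor is therefore also a minor of a port of a linear matroid, and it has rate $1$.

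Finally, suppose that $\beta\le\frac23$. Take the king and three pawns structure $\Gamma_3$, which has rate $\frac23$ \cite{MB}, on four new participants. Let $\Gamma'$ have as its minimal qualified sets those of $\Gamma$ and those of $\Gamma_3$. It has $\Gamma_3$ as a minor, so it is not matroid-related \cite{Seymour}. Every scheme for $\Gamma'$ restricts to one for $\Gamma$, so $\rho(\Gamma')\le\rho(\Gamma)$. By Lemma \ref{uniform} we can share the same secret independently in both parts, so $\rho(\Gamma')\ge\min(\rho(\Gamma),\frac23)$. Hence $\rho(\Gamma')=\rho(\Gamma)\in(\alpha,\beta)$.
\end{proof}

For Theorem \ref{kappa} we use weighted threshold structures, with ties broken in a way that we are free to choose.

\begin{la}\label{weights}
Give each participant $x$ a weight $w(x)\in[1,\theta]$, write $w(Z)=\sum_{x\in Z}w(x)$, and let $\tau>\theta$. Suppose that the access structure $\Gamma$ contains every set of weight greater than $\tau$ and no set of weight less than $\tau$. Then $\kappa(\Gamma)\le\frac32\theta$.
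\end{la}

\begin{proof}
Let $\chi$ be the indicator function of $\Gamma$. For $Z\subseteq P$ put
\begin{gather*}
F(Z)=\min(w(Z),\tau-1)+\min(w(Z),\tau)+\min(w(Z),\tau+1),\\
h(Z)=\frac{F(Z)+\chi(Z)}2,\qquad h(ZS)=\frac{F(Z)-\chi(Z)}2+1.
\end{gather*}
Then $h(\emptyset)=0$, $h(x)\le\frac32\theta$, and $h(S|Z)=1-\chi(Z)$. It remains to check monotonicity and submodularity, for which it suffices to add one or two elements to a set.

The quantity $h(S|Z)$ is non-negative and non-increasing in $Z$. This settles the cases in which $S$ is one of the added elements. If adding a participant to $Z$ changes $\chi$, then $w(Z)\le\tau$, so the last term of $F$ increases by at least $1$. Hence $h$ is monotone.

Now add two participants $x,y$ of weights $\mu\le\nu$ to a set $Z$ of weight $s$. We have
\begin{equation*}F(Zx)+F(Zy)-F(Z)-F(Zxy)=K(\tau-1)+K(\tau)+K(\tau+1),\end{equation*}
where $K(z)=\max\bigl(0,\min(z-s,\ \mu,\ s+\mu+\nu-z)\bigr)$. We must show that this sum is at least $|\epsilon|$, where
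\begin{equation*}\epsilon=\chi(Zx)+\chi(Zy)-\chi(Z)-\chi(Zxy)\in\{-1,0,1\}.\end{equation*}
If $\epsilon=1$, then $d=\tau-s$ lies in $[0,\mu]$. So $K(\tau)=d$, and $K(\tau+1)\ge1-d$ because $\mu,\nu\ge1$. If $\epsilon=-1$, then $d=s+\mu+\nu-\tau$ lies in $[0,\mu]$. In the same way $K(\tau)=d$ and $K(\tau-1)\ge1-d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kappa}]
By \cite{MF}, the values of $\kappa$ lie in $\{1\}\cup[\frac32,\infty)$, and the value $1$ occurs. So it suffices to approach $\frac32\theta$ for each rational $\theta=p/p'\ge1$, where $p,p'$ are positive integers.

Let $n>\theta$ and $\tau=2n$. The participants are $p'\lceil2n/p\rceil$ kings of weight $\theta$, together with the following participants of weight $1$: pawns $b_1,c_1,\dots,b_n,c_n$, two participants $a,d$, and $p$ extras. For $1\le i\le n$ choose a set of kings and extras of weight $2(n-i)$. This is possible because $p'$ kings weigh $p$. Let $Z_i$ be its union with $\{b_1,c_1,\dots,b_{i-1},c_{i-1}\}$, so that $w(Z_i)=\tau-2$.

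Let $\Gamma$ consist of all sets of weight greater than $\tau$, and the sets $Z_ib_ic_i$ and $Z_ic_id$ for $1\le i\le n$. By Lemma \ref{weights}, $\kappa(\Gamma)\le\frac32\theta$. Note that $Z_iad$ is unqualified, since no qualified set of weight $\tau$ contains $a$. Also $Z_ib_id$ is unqualified, since a qualified set of weight $\tau$ that contains $d$ contains some $c_j$ without $b_j$.

Let $h$ be any polymatroid as in the definition of $\kappa(\Gamma)$. Since $Z_ib_ic_i$ is qualified, the chain rule gives
\begin{align*}
I_h(b_ic_i;adS|Z_i)&=I_h(b_ic_iS;d|Z_i)+I_h(b_ic_iS;a|Z_id)+h(S|Z_iad)\\
&\ge I_h(S;d|Z_ic_i)+I_h(S;a|Z_ib_id)+h(S|Z_iad)=3.
\end{align*}
Let $Q$ be the set of all participants other than the pawns. It is qualified, so
\begin{equation*}
h(Q)=h(QS)\ge\sum_{i=1}^nI_h(b_ic_i;QS\,|\,b_1c_1\dots b_{i-1}c_{i-1})\ge\sum_{i=1}^nI_h(b_ic_i;adS|Z_i)\ge3n.
\end{equation*}
Since $|Q|\le2n/\theta+p'+p+2$, we obtain
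\begin{equation*}\frac{3n}{2n/\theta+p'+p+2}\le\kappa(\Gamma)\le\frac32\theta.\end{equation*}
The left side tends to $\frac32\theta$ as $n\to\infty$.
\end{proof}

The last proof combines the chain argument of Csirmaz \cite{Csirmaz} with an average of simple schemes, as in \cite{Stinson,MB}.

\begin{proof}[Proof of Theorem \ref{rational}]
Write $\sigma=k+\theta$ with $k\ge2$ an integer and $0\le\theta<1$. Choose an integer $n>2k$ such that $\theta n$ is an integer. For $i\in\mathbb{Z}_n$ put
\begin{equation*}\epsilon_i=\lfloor\theta i\rfloor-\lfloor\theta(i-1)\rfloor,\qquad\theta_i=\theta i-\lfloor\theta i\rfloor.\end{equation*}
Consider the graph on $V=\mathbb{Z}_n$ with the edges $\{i,i+d\}$ for $1\le d<k$, and the edges $\{i,i+k\}$ for those $i$ with $\epsilon_i=1$. It has $(\sigma-1)n$ edges. List the edges, and then the singletons of $V$, as $A_1,\dots,A_L$, where $L=\sigma n$. The participants are the vertices together with $g_1,\dots,g_L$, and the minimal qualified sets are the sets $A_jg_j$.

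Put $B_j=\{g_1,\dots,g_j\}$. No $A_i$ with $i<j$ is contained in $A_j$, so $A_jB_j$ is qualified and $A_jB_{j-1}$ is not. For any $h$ as in the definition of $\kappa$, it follows that
\begin{equation*}I_h(VS;g_j|B_{j-1})\ge I_h(S;g_j|A_jB_{j-1})=1.\end{equation*}
Summing over $j$, and using that $B_L$ is unqualified, we get
\begin{equation*}\sigma n\le h(VS)-h(VS|B_L)\le h(V).\end{equation*}
Thus $\kappa(\Gamma)\ge\sigma$.

To share one uniform bit $s$, assign each edge to one of its ends. Give each vertex $i$ a random bit $y_i$. If $A_j=\{i\}$, give $s+y_i$ to $g_j$. If $A_j=\{i,i'\}$ is assigned to $i'$, give a further random bit $z_j$ to $i'$, and give $s+y_i+z_j$ to $g_j$. All random bits are independent and uniform. Every qualified set can recover $s$.

Let $Z$ be unqualified. Flip $s$, and flip $y_i$ for every $i\notin Z$. Also flip $z_j$ whenever $A_j=\{i,i'\}$ is assigned to $i'$ and $i,g_j\in Z$; in that case $i'\notin Z$. This leaves all shares of $Z$ unchanged, so they are independent of $s$.

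Now share $n$ bits independently. Assign each edge $\{i,i+d\}$ with $2\le d\le k$ to $i$ every time. Assign $\{i,i+1\}$ to $i$ for $n\theta_i$ of the bits, and to $i+1$ for the others. Each $g_j$ receives $n$ bits, and vertex $i$ receives
\begin{equation*}n\bigl(1+(k-2)+\epsilon_i+\theta_i+(1-\theta_{i-1})\bigr)=\sigma n\end{equation*}
bits. Therefore $1/\sigma\le\rho(\Gamma)\le1/\kappa(\Gamma)\le1/\sigma$.
\end{proof}

\end{document}
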